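# When Robust Recurrence of Discounted Optimal Control with Additive Noise Needs Strict Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounted stochastic optimal control is known to yield robust semi-global practical recurrence when the errors at the controller are strictly causal. We determine how far this restriction can be removed for plants $x^+=a(x)+Bu+v$ with nondegenerate $a$, quadratic input cost and a possibly nonconvex state cost, under detectability and cost-controllability with a polynomial bound. Given a Denjoy–Carleman class of exponentially decaying noise densities, strict causality can be dropped for all such problems if and only if the class is quasi-analytic. In that case, which includes Gaussian noise, the errors may depend on any fixed finite number of future noise values, and on all of them if the input is scalar. The last statement is false for two inputs: in a Gaussian example, one anticipating choice among exactly optimal inputs makes the state diverge with high probability.

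## 1. Introduction

An optimal feedback is computed for a model and then applied with measurement, actuation and optimization errors. For a stochastic plant, the effect of these errors depends both on their size and on how they are correlated with the process noise. Such correlation arises, for instance, when one physical disturbance acts on both the plant and a sensor.

Moldenhauer et al. (2025) proved that discounted optimal control gives semi-global practical recurrence under cost-controllability and detectability. Their Theorem 12 adds a robustness margin that does not depend on the discount factor $\gamma$. It requires the errors at the controller to be *strictly causal*, that is, determined by past noise only. This requirement comes from Grammatico et al. (2013), who showed that a discontinuous stabilizing feedback may have no robustness without it.

Causal errors, which may also depend on the current noise, are covered by Subbaraman and Teel (2013) and Teel et al. (2014). Those results require the unperturbed difference inclusion to be recurrent or stable under every causal selection. The Bellman equation does not supply this property, because it bounds an expectation only for inputs chosen before the noise is drawn.

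We ask whether optimal feedback really needs strict causality. We consider plants $x^+=a(x)+Bu+v$ with polyhedral input constraints and stage cost $q(x)+|u|^2$. We assume detectability, cost-controllability with a polynomial bound, and a nondegeneracy condition on $a$. The state cost need only be continuous, so optimal inputs can be nonunique and the feedback discontinuous. Suppose the $k$th derivatives of the noise density are bounded by $C^{k+1}M_ke^{-|v|/C}$ for a log-convex sequence $M$. We prove the following.

1. If $\sum_k M_k/M_{k+1}=\infty$, as for Gaussian noise, robust recurrence holds for errors with any fixed finite preview of the noise. With a scalar input it holds for unlimited preview.
2. For every $M$ with $\sum_k M_k/M_{k+1}<\infty$, there is a planar single-input counterexample. Its optimal feedback is unique and smooth, yet a measurement error of size at most $(1-\gamma)/4$ that depends only on the current noise causes exponential divergence.
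3. With Gaussian noise and two inputs, unlimited preview can cause divergence although every input is exactly optimal and there is no perturbation.

Both counterexamples satisfy all assumptions of Moldenhauer et al. (2025), and neither can be repaired by passing to a larger bounded recurrent set. We know of no earlier result that identifies either threshold.

The positive result rests on a dimension count. With $m$ inputs and quasi-analytic noise, almost surely no optimal path meets more than $m-1$ ties between optimal inputs after time zero, however the ties are broken. Differentiability of nonconcave value functions along optimal paths, which is closely related to the absence of ties, has been studied in economics (Amir et al., 1991; Clausen and Strub, 2020). Our count must in addition handle uncountably many paths, selected after the noise is known.

We combine this count with the vanishing discount method (Hernández-Lerma and Lasserre, 1996) and with the Lyapunov construction of Grimm et al. (2005), Postoyan et al. (2017) and Moldenhauer et al. (2025). The idea of biasing a feedback with an error that sees the current noise is taken from Grammatico et al. (2013).

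Section 2 fixes notation, and Section 3 defines solutions with preview. Section 4 gives the positive result and Section 5 the counterexamples. Section 6 concludes. The proofs are in the appendices.

## 2. Notation and basic definitions

We write $|\cdot|$ for the Euclidean norm and $\Pi_S$ for the projection onto a closed convex set $S$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. Smooth means $C^\infty$.

A set is *$j$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^j$. For $j=0$ this means countable. The property is preserved by countable unions and by locally Lipschitz maps. The product of an $i$-rectifiable and a $j$-rectifiable set is $(i+j)$-rectifiable. A $j$-rectifiable subset of $\mathbb R^n$ is Lebesgue null if $j<n$.

A *weight sequence* is a positive sequence $M=(M_k)_{k\ge0}$ with $M_0=1$ and $M_k^2\le M_{k-1}M_{k+1}$. It is *quasi-analytic* if
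$$\sum_{k\ge0}M_k/M_{k+1}=\infty. \tag{1}$$
For example, $M_k=(k!)^s$ with $s\ge1$ is quasi-analytic only for $s=1$. We use the Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8): under (1), a smooth function on a compact interval that satisfies $|g^{(k)}|\le C^{k+1}M_k$ for all $k$, and vanishes with all its derivatives at one point, is identically zero.

A smooth function $g:\mathbb R^j\to\mathbb R$ belongs to $\mathcal C(M)$ if there is an integer $s\ge0$ such that, on each compact set, $|\partial^\alpha g|\le C^{|\alpha|+1}M_{|\alpha|+s}$ for some $C$ and all multi-indices $\alpha$. This class contains the polynomials and is closed under sums, derivatives and affine substitutions. It is closed under products by the Leibniz rule and the inequality $M_{i+s}M_{k-i+s}\le M_sM_{k+s}$.

## 3. Problem statement

### 3.1 Class of systems and costs

We study
$$x^+=f(x,u,v):=a(x)+Bu+v,\qquad \ell(x,u):=q(x)+|u|^2, \tag{2}$$
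where $x,v\in\mathbb R^n$, $B\in\mathbb R^{n\times m}$, and $u$ lies in a nonempty closed convex polyhedron $\mathcal U\subseteq\mathbb R^m$, possibly all of $\mathbb R^m$. The functions $a$ and $q\ge0$ are continuous. Any positive definite quadratic input cost reduces to this form by a linear change of input.

The noise values $v_0,v_1,\dots$ are independent copies of a random vector $v$. For $\gamma\in(0,1)$, let
$$V_\gamma(x):=\inf_h\ \mathbb E\sum_{k=0}^\infty\gamma^k\ell(x_k,h(x_k)),$$
where $h:\mathbb R^n\to\mathcal U$ is measurable, $x_0=x$, and $x_{k+1}=f(x_k,h(x_k),v_k)$.

### 3.2 Optimal and near-optimal controls

The Bellman equation reads
$$V_\gamma(x)=\inf_{u\in\mathcal U}\big\{\ell(x,u)+\gamma\mathbb E V_\gamma(f(x,u,v))\big\}. \tag{3}$$
For $\varepsilon\ge0$, let $\mathcal U_\gamma^\varepsilon(x)$ be the set of $u\in\mathcal U$ for which the expression in braces is at most $V_\gamma(x)+\varepsilon$. The exactly optimal inputs form $\mathcal U^0_\gamma(x)$.

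### 3.3 Closed-loop solutions with preview

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $v_0,\dots,v_k$, and $\mathcal F_\infty$ the one generated by all noise values.

**Definition 1.** Let $\varepsilon\ge0$ and $N\in\{1,2,\dots\}\cup\{\infty\}$. A random sequence $(x_k)$ with deterministic initial state $x_0$ is an *$\varepsilon$-perturbed solution with preview $N$*, written $(x_k)\in\mathcal S^N_{\gamma,\varepsilon}(x_0)$, if for each $k\ge0$ there are $\mathcal F_{k+N-1}$-measurable $u_k\in\mathcal U$ and $p_k^1,\dots,p_k^4$ with $|p_k^i|\le\varepsilon$ such that
$$u_k\in\mathcal U^\varepsilon_\gamma(x_k+p_k^2)+p_k^3,\qquad x_{k+1}=f(x_k+p_k^1,u_k,v_k)+p_k^4. \qquad\Diamond$$

The case $N=1$ gives causal solutions. Moldenhauer et al. (2025) require in addition that $u_k$, $p_k^2$ and $p_k^3$ depend only on $v_0,\dots,v_{k-1}$. Preview does not change the optimal control problem. It is available only to the errors and to the selection among admissible inputs. We count the optimization tolerance as one of the small errors.

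## 4. Robust recurrence with preview

### 4.1 Assumptions

The first assumption is taken from Moldenhauer et al. (2025), with a polynomial growth bound added.

**Assumption 2.** For each $\gamma\in(0,1)$, $V_\gamma$ is finite, measurable and satisfies (3). There is a continuous, radially unbounded $\sigma:\mathbb R^n\to\mathbb R_{\ge0}$ with the following properties.

(i) *Cost-controllability.* There are $c,e_1,e_2\ge0$, numbers $c_\gamma\in[0,c]$, and $\overline\alpha_V\in\mathcal K_\infty$ with $\overline\alpha_V\circ\sigma$ of at most polynomial growth, such that for all $\gamma$ and $x$,
$$-e_1\le V_\gamma(x)-\frac{c_\gamma}{1-\gamma}\le e_2+\overline\alpha_V(\sigma(x)).$$

(ii) *Detectability.* There are $d>0$, $\alpha_W,\overline\alpha_W\in\mathcal K_\infty$ and a measurable $W$ with $0\le W\le\overline\alpha_W\circ\sigma$, such that for all $x$ and $u\in\mathcal U$,
$$\mathbb EW(f(x,u,v))-W(x)\le-\alpha_W(\sigma(x))+\ell(x,u)+d. \qquad\Diamond$$

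The next assumption prevents $a$ from collapsing a direction of the state space.

**Assumption 3.** There are sets $X_1,X_2,\dots$ covering $\mathbb R^n$ such that each restriction $a|_{X_i}$ is injective with a Lipschitz inverse. $\Diamond$

**Assumption 4.** For a weight sequence $M$, the noise is *of class $M$*. This means that it has a smooth density $\rho$ and, for some $C>0$,
$$|\partial^\alpha\rho(v)|\le C^{|\alpha|+1}M_{|\alpha|}\,e^{-|v|/C}\quad\text{for all }\alpha\text{ and }v. \qquad\Diamond$$

**Example 5.** Assumption 3 holds if $a$ is $C^1$ with invertible Jacobian, in particular if $a(x)=Ax$ with $A$ invertible. More generally, it holds if $\mathbb R^n$ is a countable union of $C^1$ submanifolds on each of which $a$ is a $C^1$ immersion. Every nondegenerate Gaussian law is of class $M_k=k!$, by Cauchy's estimates on unit polydiscs. This sequence satisfies (1). $\Diamond$

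If $W$ is continuous, Assumptions 2 and 4 imply all hypotheses of Moldenhauer et al. (2025, Theorem 12) with optimality gap zero, whether or not (1) holds. This is shown in Part 1 of Appendix B.

### 4.2 Main result

We first state the bound on ties. Given a continuous $G:\mathbb R^n\to\mathbb R_{\ge0}$, which plays the role of the expected cost-to-go, put
$$K(z):=\operatorname*{argmin}_{u\in\mathcal U}\{|u|^2+G(z+Bu)\}. \tag{4}$$
Call $x$ a *tie state* if $K(a(x))$ has more than one element.

**Lemma 6.** Let Assumption 3 hold, let $M$ be quasi-analytic, let $G\in\mathcal C(M)$ be nonnegative, and let $v$ have a density. Then each $K(z)$ is $(m-1)$-rectifiable. Moreover, for each $x_0$, almost surely *every* sequence satisfying
$$x_{k+1}=a(x_k)+Bu_k+v_k,\qquad u_k\in K(a(x_k)), \tag{5}$$
is at a tie state for at most $m-1$ times $k\ge1$. $\Diamond$

The exceptional null set is the same for all sequences, so the lemma also covers sequences chosen with knowledge of the future. The proof is in Appendix A.

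Following Moldenhauer et al. (2025), define
$$\mathcal A_{\gamma,\delta}:=\{x\mid\alpha_W(\sigma(x))\le c_\gamma+d+\delta\}.$$
For fixed $\delta$, these sets are bounded uniformly in $\gamma$. We say that property $(\mathrm R_N)$ holds if
$$\begin{gathered}
\forall\Delta_0,\delta,p>0\ \ \exists T\in\mathbb Z_{\ge0}\ \ \exists\varepsilon>0\ \ \exists\gamma^\star\in(0,1)\\
\forall\gamma\in(\gamma^\star,1)\ \ \forall x_0\text{ with }\sigma(x_0)<\Delta_0\ \ \forall(x_k)\in\mathcal S^N_{\gamma,\varepsilon}(x_0):\\
\mathbb P[\exists k\in\{0,\dots,T\}:x_k\in\mathcal A_{\gamma,\delta}]>1-p.
\end{gathered}$$
This is the conclusion of their Theorem 12, extended to solutions with preview $N$.

**Theorem 7.** Let Assumptions 2, 3 and 4 hold with $M$ quasi-analytic. Then $(\mathrm R_N)$ holds for every finite $N$. If $m=1$, then $(\mathrm R_\infty)$ holds as well. $\Diamond$

Thus preview neither enlarges the recurrent set nor destroys uniformity in $\gamma$. The proof, in Appendix B, uses compactness and does not give explicit values of $T$ and $\varepsilon$.

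## 5. Limits of robustness

The first counterexample shows that condition (1) cannot be weakened.

**Theorem 8.** Let $M$ be any weight sequence that is not quasi-analytic. There is a problem (2) with $n=2$, $\mathcal U=\mathbb R$, real-analytic $a$, smooth $q$ and an everywhere positive noise density of class $M$, with the following properties.

(i) Assumptions 2, 3 and 4 hold, with $\sigma=|\cdot|$, $W=0$ and quadratic $\overline\alpha_V,\alpha_W$.

(ii) For each $\gamma\in(0,1)$, the optimal input is unique and is a smooth function of the state.

(iii) For all $R,p>0$ there is $x_0$ such that, for every $\gamma\in[1/2,1)$, the optimal feedback with a suitable measurement error $p_k^2$ gives
$$\mathbb P\big[|x_k|\ge R\,(6/5)^k\ \ \forall k\ge0\big]>1-p.$$
The error is a fixed function of $v_k$ and satisfies $|p_k^2|\le(1-\gamma)/4$. All other errors are zero. $\Diamond$

The proof is in Appendix C. Given $\varepsilon>0$, the solution in (iii) belongs to $\mathcal S^1_{\gamma,\varepsilon}(x_0)$ for all $\gamma$ close to one. Taking $p=1/2$ and $R$ large shows that $(\mathrm R_1)$ fails. Together with Theorem 7, this gives an exact criterion.

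**Corollary 9.** For a weight sequence $M$, consider all problems (2) that satisfy Assumptions 2 and 3 and have noise of class $M$. The following are equivalent.

(a) All these problems satisfy $(\mathrm R_1)$.

(b) All these problems satisfy $(\mathrm R_N)$ for every finite $N$.

(c) $\sum_kM_k/M_{k+1}=\infty$. $\Diamond$

The corollary classifies regularity classes. It does not assert that every individual noise law outside the quasi-analytic classes admits a counterexample.

The second counterexample shows that the restriction $m=1$ in Theorem 7 is sharp.

**Theorem 10.** There is a problem (2) with $n=4$, $\mathcal U=\mathbb R^2$ and standard Gaussian noise that satisfies Assumptions 2, 3 and 4 with $\sigma=|\cdot|$ and $W=0$, and has the following property. For all $R,p>0$ there is $x_0$ such that, for every $\gamma\in[1/2,1)$ and every $N\in\{1,2,\dots\}\cup\{\infty\}$, some $(x_k)\in\mathcal S^N_{\gamma,0}(x_0)$ satisfies
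$$\mathbb P\big[|x_k|\ge R+k/10\ \text{ for all integers }0\le k\le N\big]>1-p.$$
Preview is used only to choose $u_0$. Almost surely, the optimal input is unique at every later time. $\Diamond$

The proof is in Appendix D. For this problem $(\mathrm R_\infty)$ fails. Each $(\mathrm R_N)$ with finite $N$ holds by Theorem 7, but for suitable fixed $\Delta_0,\delta,p$ the time $T$ must exceed $N$.

**Remark 11.** Assumption 3 cannot be omitted from Theorem 7 either. Part 5 of Appendix D gives a Gaussian problem that satisfies the other hypotheses and violates $(\mathrm R_2)$. $\Diamond$

## 6. Conclusion

For the additive-noise problems considered here, the robust recurrence theorem of Moldenhauer et al. (2025) extends to causal errors for exactly the quasi-analytic noise classes. For those classes it extends to every finite preview, and to unlimited preview for one input, but in general not for two. Explicit margins for Gaussian noise and state-dependent input matrices are not treated here.

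## Appendix A. Proof of Lemma 6

**Part 1: Zero sets.** Let $g\in\mathcal C(M)$ be a function on $\mathbb R^j$ that is not identically zero. We claim that its zero set is $(j-1)$-rectifiable.

Each shifted sequence $(M_{k+s}/M_s)_k$ is a quasi-analytic weight sequence. If $g$ and all its derivatives vanished at a point, the Denjoy–Carleman theorem would give $g=0$ on every line through that point. Hence every zero of $g$ lies in one of the sets
$$\{\partial^\beta g=0,\ \nabla\partial^\beta g\ne0\}.$$
These are countably many smooth hypersurfaces, which proves the claim.

Let $\mu(z)$ be the minimum in (4). The function $u\mapsto|u|^2+G(z+Bu)-\mu(z)$ on $\mathbb R^m$ belongs to $\mathcal C(M)$ and vanishes on $K(z)$. It is not identically zero because $G\ge0$. Hence $K(z)$ is $(m-1)$-rectifiable.

**Part 2: Where ties occur.** Fix $u^\circ\in\mathcal U$. Every $u\in K(z)$ satisfies $|u|^2\le|u^\circ|^2+G(z+Bu^\circ)$, so the minimizers are locally bounded in $z$. On any ball, $\mu$ is therefore a minimum of functions with uniformly bounded Hessians, and $\mu(z)-C|z|^2$ is concave there for some $C$.

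The nondifferentiability set of a concave function on an open convex subset of $\mathbb R^n$ is covered by countably many Lipschitz hypersurfaces (Zajíček, 1979). So the set $\Sigma$ where $\mu$ is not differentiable is $(n-1)$-rectifiable.

For $u\in K(z)$ and $y=z+Bu$, first-order optimality on the convex set $\mathcal U$ gives
$$u=\Pi_{\mathcal U}\big(-\tfrac12B^\top\nabla G(y)\big). \tag{A.1}$$
The function $z'\mapsto|u|^2+G(z'+Bu)-\mu(z')$ is nonnegative and vanishes at $z$. If $z\notin\Sigma$, it follows that $\nabla G(y)=\nabla\mu(z)$, and (A.1) determines $u$ uniquely. Thus every tie state $x$ has $a(x)\in\Sigma$.

**Part 3: Ties together with their inputs.** Let $E$ range over the finitely many affine hulls of nonempty faces of $\mathcal U$, including $\mathcal U$ itself. Define
$$Z_E(y):=y-B\,\Pi_E\big(-\tfrac12B^\top\nabla G(y)\big).$$
If $u$ is a local minimizer of $|u|^2+G(z+Bu)$ over $E$, first-order optimality gives $z=Z_E(z+Bu)$. This has two consequences.

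- Every $u\in K(z)$ lies in the relative interior of some face, so $z=Z_E(z+Bu)$ for some $E$.
- Since $G\ge0$, a minimizer over $E$ exists for every $z$, so each $Z_E$ maps onto $\mathbb R^n$.

By surjectivity and Sard's theorem, $\det DZ_E$ is not identically zero. As $\Pi_E$ is affine, this determinant is a polynomial in the second derivatives of $G$ and belongs to $\mathcal C(M)$. Its zero set is $(n-1)$-rectifiable by Part 1. The complement of that zero set is covered by countably many open sets on which $Z_E$ has a Lipschitz inverse. Therefore $Z_E^{-1}(\Sigma)$ is $(n-1)$-rectifiable.

Now put
$$\Gamma:=\{(x,y)\mid y\in a(x)+BK(a(x))\},\qquad \Gamma^*:=\{(x,y)\in\Gamma\mid x\text{ is a tie state}\}.$$
Every $(x,y)\in\Gamma$ satisfies $x=(a|_{X_i})^{-1}(Z_E(y))$ for some $i$ and $E$. These countably many maps are locally Lipschitz on their domains, so $\Gamma$ is $n$-rectifiable. For $(x,y)\in\Gamma^*$ we also have $y\in Z_E^{-1}(\Sigma)$, so $\Gamma^*$ is $(n-1)$-rectifiable.

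**Part 4: Conclusion.** Fix $T\ge m$ and $m$ distinct times in $\{1,\dots,T\}$. Suppose a sequence (5) is at a tie state at these times, and write $y_k=a(x_k)+Bu_k$. Then
$$\big(y_0,(x_1,y_1),\dots,(x_T,y_T)\big)$$
lies in a fixed product of $a(x_0)+BK(a(x_0))$, $m$ copies of $\Gamma^*$ and $T-m$ copies of $\Gamma$. This product is $j$-rectifiable with
$$j=(m-1)+m(n-1)+(T-m)n=nT-1.$$
Since $v_k=x_{k+1}-y_k$, the vector $(v_0,\dots,v_{T-1})\in\mathbb R^{nT}$ lies in a fixed linear image of this product. That image is Lebesgue null and has probability zero. A countable union over $T$ and the $m$ times completes the proof. $\square$

## Appendix B. Proof of Theorem 7

**Part 1: Uniform bounds.** Define
$$H_\gamma:=V_\gamma-\frac{c_\gamma}{1-\gamma}+e_1,\qquad G_\gamma(y):=\gamma\int H_\gamma(x)\rho(x-y)\,dx.$$
By Assumption 2, the $H_\gamma$ are nonnegative and have a common polynomial bound. By Assumption 4 we may differentiate under the integral. On each compact set this gives
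$$|\partial^\alpha G_\gamma|\le\gamma\,C^{|\alpha|+1}M_{|\alpha|}, \tag{B.1}$$
with $C$ independent of $\gamma$ and $\alpha$. Equation (3) becomes
$$H_\gamma(x)+c_\gamma-(1-\gamma)e_1=q(x)+\min_{u\in\mathcal U}\{|u|^2+G_\gamma(a(x)+Bu)\}, \tag{B.2}$$
and $\mathcal U_\gamma^\varepsilon(x)$ is the set of $\varepsilon$-minimizers in (B.2). Comparison with a fixed input shows that these sets are locally bounded in $x$, uniformly in $\gamma$ and $\varepsilon\le1$.

It also follows from (B.1) and (B.2) that the families $\{V_\gamma\}$ and $\{\mathbb EV_\gamma(f(\cdot,\cdot,v))\}$ are pointwise equicontinuous. Nothing so far uses (1), which justifies the statement after Example 5.

**Part 2: A limiting solution.** Suppose that $(\mathrm R_N)$ fails. Then there are $\Delta_0,\delta,p>0$ such that for each integer $j\ge2$ we can find $\gamma_j\in(1-1/j,1)$ and $(x^j_k)\in\mathcal S^N_{\gamma_j,1/j}(x_0^j)$ with $\sigma(x_0^j)<\Delta_0$ and
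$$\mathbb P[x_k^j\notin\mathcal A_{\gamma_j,\delta}\ \ \forall k\le j]\ge p. \tag{B.3}$$

By (B.1) and the Arzelà–Ascoli theorem, we can pass to a subsequence along which $x_0^j\to x_0$, $c_{\gamma_j}\to\bar c$, and $G_{\gamma_j}\to G$ locally uniformly with all derivatives. Then $G\ge0$ and $G\in\mathcal C(M)$. By (B.2), $H_{\gamma_j}$ converges pointwise to some $H\ge0$. With dominated convergence we obtain
$$H(x)+\bar c=q(x)+\min_{u\in\mathcal U}\{|u|^2+G(a(x)+Bu)\},\qquad G(y)=\mathbb EH(y+v). \tag{B.4}$$

If $|v_0|,\dots,|v_{k-1}|\le R$, then Part 1 and induction bound $|x_k^j|$ and $|u_k^j|$ by a constant depending only on $k$ and $R$. The joint laws of the sequences of states, inputs, errors and noise values are therefore tight in the product topology. By the theorems of Prokhorov and Skorokhod, we may assume that these sequences converge almost surely, after passing to a further subsequence and a new probability space. The limit $(x_k,u_k,v_k)_k$ has three properties.

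(a) The $v_k$ are independent with density $\rho$, and (5) holds almost surely for this $G$. This follows by taking limits in the dynamics and in the inequalities that define a $1/j$-minimizer.

(b) If $N<\infty$, then for each $k$ the vector $(x_k,v_k,\dots,v_{k+N-1})$ is independent of $(v_{k+N},v_{k+N+1},\dots)$. This holds for each $j$ by Definition 1, and independence is preserved under weak limits.

(c) With probability at least $p$, all $x_k$ lie in the closed set
$$\mathcal D:=\{x\mid\alpha_W(\sigma(x))\ge\bar c+d+\delta/2\}.$$
Indeed, $\mathcal D$ contains the complement of $\mathcal A_{\gamma_j,\delta}$ for large $j$, and infinitely many of the events in (B.3) occur with probability at least $p$.

**Part 3: The limit problem without preview.** Let $h(x)$ be the lexicographically smallest element of $K(a(x))$. This is a Borel function, because $K$ is locally bounded and has a closed graph. Put $Y:=H+W\ge0$. Adding (B.4) and the detectability inequality gives, for $x\in\mathcal D$,
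$$\mathbb EY(f(x,h(x),v))-Y(x)\le\bar c+d-\alpha_W(\sigma(x))\le-\delta/2.$$
Summing up to the exit time from $\mathcal D$ shows that the Markov chain with feedback $h$, started at $x$, has mean exit time at most $2Y(x)/\delta$. It therefore leaves $\mathcal D$ almost surely. The same holds from any random initial state that is independent of the noise driving the chain.

**Part 4: Finite preview.** Let $N<\infty$. By (a) and Lemma 6, the limiting solution is almost surely at a tie state only finitely often. By (c), there is then a deterministic $k_0$ such that the event
$$\{x_k\in\mathcal D\text{ and }x_k\text{ is not a tie state, for all }k\ge k_0\}$$
has positive probability.

Define $x'_{k_0}=x_{k_0}$ and $x'_{k+1}=f(x'_k,h(x'_k),v_k)$. On this event $x'_k=x_k$ for all $k\ge k_0$, so $x'$ never leaves $\mathcal D$. But by (b), $x'_{k_0+N}$ is independent of $(v_k)_{k\ge k_0+N}$. Part 3 shows that $x'$ leaves $\mathcal D$ almost surely, a contradiction.

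**Part 5: One input.** Let $m=1$ and $N=\infty$. By Lemma 6, $K(a(x_0))$ is countable, and almost surely there is no tie at any time $k\ge1$. So $(x_k)_{k\ge1}$ coincides with one of the countably many chains that start at $f(x_0,u,v_0)$ with $u\in K(a(x_0))$ and then use $h$. By Part 3, almost surely all of these chains leave $\mathcal D$. This contradicts (c). $\square$

## Appendix C. Proof of Theorem 8

We choose the noise so that the first state is uniform modulo one under every feedback. This makes the control problem exactly solvable for every $\gamma$.

**Part 1: The noise.** We use the classical infinite convolution construction (Hörmander, 1990, Theorem 1.3.5). Put
$$S:=\sum_{j\ge0}\frac{M_j}{M_{j+1}}<\infty,\qquad \theta_j:=\frac{M_j}{SM_{j+1}},$$
so that $\sum_j\theta_j=1$. Let $\zeta,\zeta_0,\zeta_1,\dots$ be uniform on $[-1/2,1/2]$ and let $\Lambda$ have density $e^{-|t|}/2$, all independent. Define
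$$b:=\zeta+\sum_{j\ge0}\theta_j\zeta_j,\qquad v':=b+\Lambda.$$
Then $b$ is symmetric, $|b|\le1$, and $v'$ is uniform modulo one.

The density $\rho_1$ of $v'$ is positive. To differentiate it $k$ times, put one derivative on each of the factors $\theta_0\zeta_0,\dots,\theta_{k-1}\zeta_{k-1}$. The derivative of the $j$th factor is a signed measure on $\{\pm\theta_j/2\}$ of total variation $2/\theta_j$. Hence $\rho_1$ is smooth and
$$|\rho_1^{(k)}(t)|\le(2S)^kM_k\,e^{1-|t|}.$$
Let $v=(v',v'')$, where $v''$ is an independent copy of $v'$. Since $M_iM_j\le M_{i+j}$, this noise is of class $M$.

**Part 2: The plant and the cost.** With $x=(s,t)$, consider
$$s^+=\sin2\pi s+u+v',\qquad t^+=\lambda(s)\,t+v'',\qquad \lambda(s):=\tfrac25(2+\cos2\pi s).$$
The Jacobian of $a$ is invertible off the lines $\cos2\pi s=0$. On each of these lines $a$ is an immersion, because $\lambda>0$. So Assumption 3 holds.

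Choose a smooth, even, convex $\psi$ with $\psi=0$ on $[-2,2]$ and $\psi''=4$ outside $[-3,3]$. Put
$$g(s):=\psi(s)-s^2,\qquad q_1:=g-g''+C_0,\qquad q(s,t):=q_1(s)+t^2.$$
Since $g(s)-g''(s)=s^2+O(1+|s|)$, we can fix $C_0$ so that $q_1(s)\ge s^2/2$ for all $s$.

Two integrations by parts give $\mathbb E(g-g'')(y+\Lambda)=g(y)$. Therefore, for a constant $C_1$,
$$\mathbb Eq_1(y+v')=\bar\psi(y)-y^2+C_1,\qquad \bar\psi(y):=\mathbb E\psi(y+b).$$
The function $\bar\psi$ is smooth and convex, and vanishes on $[-1,1]$. Define
$$\mu_\gamma(z):=\min_y\big\{(y-z)^2+\gamma\mathbb Eq_1(y+v')\big\}.$$
The objective has second derivative at least $2(1-\gamma)$ in $y$. Its minimizer $y_\gamma(z)$ is thus unique and smooth in $z$, and the first-order condition gives
$$y_\gamma(z)=\frac z{1-\gamma}\quad\text{for }|z|\le1-\gamma. \tag{C.1}$$
Comparison with $y=0$ gives $0\le\mu_\gamma\le1+\mathbb Eq_1(v')$ on $[-1,1]$.

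**Part 3: The value function.** Fix any feedback policy and any $k\ge1$. The variable $v'_{k-1}$ is independent of $(s_{k-1},u_{k-1},t_k)$. Hence $s_k$ modulo one is uniform and independent of $t_k$. With $\beta:=\int_0^1\lambda(s)^2ds=18/25$ and $\nu:=\mathbb E(v'')^2$, we get
$$\mathbb Et_1^2=\lambda(s_0)^2t_0^2+\nu,\qquad \mathbb Et_{k+1}^2=\beta\,\mathbb Et_k^2+\nu.$$
So the cost of $t$ does not depend on the policy. The remaining cost satisfies
$$q_1(s_0)+\sum_{k\ge0}\gamma^k\,\mathbb E\big[u_k^2+\gamma q_1(s_{k+1})\big]\ \ge\ q_1(s_0)+\sum_{k\ge0}\gamma^k\,\mathbb E\mu_\gamma(\sin2\pi s_k).$$
The right side does not depend on the policy either. Equality holds for the feedback
$$u=y_\gamma(z)-z,\qquad z=\sin2\pi s. \tag{C.2}$$
Summing the series yields
$$V_\gamma(s,t)=q_1(s)+\mu_\gamma(\sin2\pi s)+\Big(1+\frac{\gamma\lambda(s)^2}{1-\beta\gamma}\Big)t^2+\frac{c_\gamma}{1-\gamma},$$
$$c_\gamma=\gamma\int_0^1\mu_\gamma(\sin2\pi s)\,ds+\frac{\gamma\nu}{1-\beta\gamma}.$$

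In $\mathbb EV_\gamma(f(x,u,v))$, only the term coming from $q_1$ depends on $u$. So (3) holds, with (C.2) as its unique minimizer. This proves (ii).

The numbers $c_\gamma$ are bounded, and $0\le V_\gamma-c_\gamma/(1-\gamma)\le C(1+|x|^2)$ uniformly in $\gamma$. Detectability holds with $W=0$, $\alpha_W(r)=r^2/2$ and $d=1$. This proves (i).

**Part 4: The measurement error.** Let $\gamma\ge1/2$. Write $\langle r\rangle\in[-1/2,1/2)$ for $r$ minus a nearest integer, and set
$$p_k^2:=\Big(-\frac1{2\pi}\arcsin\frac{(1-\gamma)\langle v'_k\rangle}{\gamma},\ 0\Big).$$
The argument of the arcsine has modulus at most $1-\gamma$, so $|p_k^2|\le(1-\gamma)/4$.

Suppose $s_k\in\mathbb Z$. The controller then evaluates (C.2) at $z=-(1-\gamma)\langle v_k'\rangle/\gamma$, and (C.1) gives $u_k=-\langle v_k'\rangle$. Hence $s_{k+1}=v_k'-\langle v_k'\rangle\in\mathbb Z$.

Starting from $s_0=0$, we therefore have $\lambda(s_k)=6/5$ for all $k$, and
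$$|t_k|\ge(6/5)^k\Big(t_0-\sum_{j\ge0}(5/6)^{j+1}|v_j''|\Big).$$
The sum is almost surely finite and does not depend on $\gamma$. Choosing $t_0$ large proves (iii). $\square$

## Appendix D. Proof of Theorem 10

**Part 1: The plant and the cost.** Identify $\mathbb R^2$ with $\mathbb C$. Write $x=(\xi,w)\in\mathbb C^2$ and $v=(v',v'')$. Let
$$\kappa:=\frac1{200},\qquad a_1(\xi):=\frac{\kappa\,\xi}{\sqrt{1+|\xi|^2}},\qquad \varphi(r):=\sqrt{r^2+\tfrac14}-\tfrac12.$$
Then $\varphi^2+\varphi=r^2$ and $\varphi(r)\ge r-1/2$. Consider
$$\xi^+=a_1(\xi)+u+v',\qquad w^+=\varphi(|w|)\,e^{i(20\arg w+\operatorname{Re}\xi)}+v'',$$
$$q(\xi,w):=q_1(\xi)+\varphi(|w|),\qquad q_1(\xi):=(|\xi|^2-29)^2.$$

The map $a$ is continuous because $\varphi(0)=0$. On $\{w\ne0\}$ it is smooth with an invertible block-triangular Jacobian, and on the plane $\{w=0\}$ it is an immersion. So Assumption 3 holds. Since $|x|\le q(x)+7$, detectability holds with $W=0$, $\alpha_W(r)=r$ and $d=7$.

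**Part 2: The value function.** By rotation invariance of the noise, under every feedback policy $r_k:=|w_k|$ is the same Markov chain, whose step from $r$ has the law of $|\varphi(r)+v''|$. In particular, $\mathbb Er_{k+1}^2=\mathbb Er_k^2-\mathbb E\varphi(r_k)+2$. For $r_0=r$ this gives
$$Q_\gamma(r):=\sum_{k\ge0}\gamma^k\mathbb E\varphi(r_k)=\frac2{1-\gamma}+r^2-(1-\gamma)\sum_{k\ge0}\gamma^k\mathbb Er_{k+1}^2.$$
The noncentral chi-square law is stochastically increasing in its noncentrality parameter. Hence both $\mathbb E\varphi(r_k)$ and $\mathbb Er_k^2$ are nondecreasing in $r$, and
$$0\le Q_\gamma(r)-Q_\gamma(0)\le r^2,\qquad 0\le(1-\gamma)Q_\gamma(0)\le2. \tag{D.1}$$

The variable $|y+v'|^2$ has mean $|y|^2+2$ and variance $4|y|^2+4$. Therefore $\mathbb Eq_1(y+v')=(|y|^2-25)^2+108$. Let $\mu_\gamma\ge0$ solve
$$\mu_\gamma(z)=\min_{y\in\mathbb C}\big\{|y-z|^2+\gamma\mathbb Eq_1(y+v')+\gamma\mathbb E\mu_\gamma(a_1(y+v'))\big\},\quad|z|\le\kappa. \tag{D.2}$$
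A solution exists because the right side defines a $\gamma$-contraction on the nonnegative, continuous, rotation-invariant functions on this disc.

Put $z_k=a_1(\xi_k)$. For any policy, (D.2) gives
$$\mathbb E\big[|u_k|^2+\gamma q_1(\xi_{k+1})\big]\ge\mathbb E\big[\mu_\gamma(z_k)-\gamma\mu_\gamma(z_{k+1})\big],$$
with equality if $z_k+u_k$ is a minimizer. Multiplying by $\gamma^k$ and summing shows that
$$V_\gamma(\xi,w)=q_1(\xi)+\mu_\gamma(a_1(\xi))+Q_\gamma(|w|).$$
Equation (3) holds, and the optimal inputs are $u=y-z$, where $y$ is a minimizer in (D.2) at $z=a_1(\xi)$.

Let $D:=\max\mu_\gamma-\min\mu_\gamma$. Comparing a minimizer $y$ at $z$ with the choice $0$ gives $|y-z|^2\le\kappa^2+625+D$, so $|y|\le26+\sqrt D$. Using the same $y$ at another point $z'$ of the disc gives $\mu_\gamma(z')-\mu_\gamma(z)\le4\kappa|y|+\kappa^2$. Thus
$$D\le\frac{26+\sqrt D}{50}+\kappa^2,$$
which forces $D\le1$. Taking $y=z=0$ in (D.2) then gives $(1-\gamma)\min\mu_\gamma\le734$. Together with (D.1), this proves Assumption 2(i), with $c_\gamma=(1-\gamma)(\min\mu_\gamma+Q_\gamma(0))$ and a quartic $\overline\alpha_V$.

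**Part 3: The optimal inputs.** Let $\gamma\ge1/2$. For real $r$, put
$$\chi(r):=\mathbb E\mu_\gamma(a_1(r+v'))-\min\mu_\gamma.$$
This function is smooth with $0\le\chi\le1$. Differentiating the Gaussian density twice gives $|\chi''|\le2$.

By rotation invariance, the minimizers in (D.2) lie on the ray through $z$ when $z\ne0$. For every $z$, their modulus minimizes
$$\Phi(r):=(r-|z|)^2+\gamma(r^2-25)^2+\gamma\chi(r),\qquad r\ge0.$$
We have $\Phi(5)\le26$, and the following bounds hold.

- For $r\le4.5$, $\Phi(r)\ge r^2-9\kappa+\frac12(r^2-25)^2>31$.
- For $r\ge5.5$, $\Phi(r)\ge(5.5-\kappa)^2>30$.
- On $[4.5,5.5]$, $\Phi''\ge\frac12(12r^2-100)>0$.

So $\Phi$ has a unique minimizer $\bar r(|z|)\in(4.5,5.5)$, which is smooth in $|z|$. For $\xi\ne0$, the optimal input is unique and smooth in $\xi$. For $\xi=0$, every input of modulus $\bar r(0)$ is optimal.

**Part 4: Choice of the first input.** Start at $x_0=(0,w_0)$ with real $w_0\ge R$. For $\tau\in[0,\pi]$, apply $u_0=\bar r(0)e^{i\tau}$ and then a fixed measurable optimal feedback. Call the resulting states $(\xi_k(\tau),w_k(\tau))$.

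Almost surely, $\xi_k(\tau)\ne0$ for all $k\ge1$ and all $\tau$. Indeed, by induction $\xi_k(\tau)=y_{k-1}(\tau)+v'_{k-1}$, where $y_{k-1}$ is a smooth curve determined by $v_0,\dots,v_{k-2}$. Its image is a null set in the plane, which $-v'_{k-1}$ almost surely misses. Consequently, all later optimal inputs are unique and all states are continuous in $\tau$. We also discard the null event that some $v_k''$ is zero.

For $k\ge1$ define
$$L_k:=w_0-\tfrac12-|v_0''|+\sum_{j=1}^{k-1}\frac{|v_j''|-1}2,$$
and let $\mathcal E$ be the event that $L_k\ge R+k/10+|v_k''|+1$ for all $k\ge1$. The summands have mean $(\sqrt{\pi/2}-1)/2>1/10$, and $|v_k''|/k\to0$ almost surely. By the strong law of large numbers, $\mathbb P(\mathcal E)\to1$ as $w_0\to\infty$. Fix $w_0$, independently of $\gamma$ and $N$, with $\mathbb P(\mathcal E)>1-p$.

On $\mathcal E$ we use an interval covering argument of the kind in Li and Yorke (1975). We construct compact intervals $[0,\pi]=I_1\supseteq I_2\supseteq\cdots$ such that, on $I_k$,

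- $|w_k|\ge L_k$, and
- a continuous branch $\theta_k$ of $20\arg w_k+\operatorname{Re}\xi_k$ has a range of length at least $8\pi/3$.

For $k=1$, the state $w_1$ does not depend on $\tau$ and satisfies $|w_1|\ge L_1$. The range of $\operatorname{Re}\xi_1$ has length $2\bar r(0)>9>8\pi/3$.

Suppose $I_k$ is given. The range of $\theta_k$ contains an interval $[\vartheta-\pi/3,\vartheta+\pi/3]$ with $\vartheta\equiv\arg v_k''$ modulo $2\pi$. By continuity, $\theta_k$ maps some compact subinterval $I_{k+1}\subseteq I_k$ exactly onto this interval. On $I_{k+1}$,
$$e^{-i\vartheta}w_{k+1}=\varphi(|w_k|)\,e^{i(\theta_k-\vartheta)}+|v_k''|. \tag{D.3}$$
Projecting onto the direction $e^{i(\theta_k-\vartheta)}$ gives
$$|w_{k+1}|\ge\varphi(|w_k|)+\tfrac12|v_k''|\ge L_{k+1}.$$

The right side of (D.3) has positive real part, and $\varphi(|w_k|)\ge|v_k''|$ on $\mathcal E$. Its argument is therefore at least $\pi/6$ where $\theta_k-\vartheta=\pi/3$, and at most $-\pi/6$ where $\theta_k-\vartheta=-\pi/3$. By Part 3, $\operatorname{Re}\xi_{k+1}$ varies by at most $11$ as $\tau$ varies. So the range of $\theta_{k+1}$ has length at least $20\pi/3-11>8\pi/3$. This completes the induction.

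Any $\tau\in\bigcap_kI_k$ satisfies $|w_k(\tau)|\ge R+k/10$ for all $k\ge0$.

Given $N$, let $\tau^*$ be the smallest $\tau\in[0,\pi]$ that satisfies these inequalities for all integers $k\le N$. Put $\tau^*=0$ if there is none, and also on the null event that $\xi_k(\tau)=0$ for some $\tau$ and some $1\le k\le N$. Off that null event, each constraint is continuous in $\tau$ and $\mathcal F_{N-1}$-measurable. By compactness, a feasible $\tau\le t$ exists exactly when
$$\max_{0\le\tau\le t}\ \min_{k\le j}\big(|w_k(\tau)|-R-k/10\big)\ge0\quad\text{for all integers }0\le j\le N.$$
Hence $\tau^*$ is $\mathcal F_{N-1}$-measurable. The solution with $\tau=\tau^*$ belongs to $\mathcal S^N_{\gamma,0}(x_0)$ and satisfies the required bound almost surely on $\mathcal E$. This proves Theorem 10. $\square$

**Part 5: Proof of Remark 11.** Set $\kappa=0$. Assumption 3 now fails, but detectability and Parts 2 and 3 remain valid. Every input of modulus $\bar r(0)$ is optimal at every state.

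The state $w_{k+1}$ does not depend on $u_k$, and $2\bar r(0)>2\pi$. Knowing $v_k$ and $v_{k+1}$, we can therefore take $u_k=\bar r(0)e^{i\tau}$ with the smallest $\tau\in[0,\pi]$ for which
$$20\arg w_{k+1}+\operatorname{Re}\xi_{k+1}\equiv\arg v''_{k+1}\pmod{2\pi},$$
where $\arg0:=0$. This solution has preview $2$ and satisfies $|w_{k+1}|=\varphi(|w_k|)+|v_k''|$ for $k\ge1$. On $\mathcal E$ it follows that $|w_k|\ge L_k\ge R+k/10$ for all $k\ge1$. Hence $(\mathrm R_2)$ fails. $\square$
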